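# Cascade and Feedback for Linear Temporal Convolutional Networks: Exact Rates and the Threshold $2+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear targets that a dilated convolutional network with $M$ channels and receptive field $N$ approximates with squared error $O(M^{-\alpha}+N^{-\beta})$, where $\beta>1$. We ask what happens to this rate when such targets are connected in series or placed in a feedback loop. The class is closed under either operation if and only if $\alpha\le(2+\sqrt2)\beta$. In this range every analytic function operates on the class, and outside it only affine functions do. Beyond the threshold we determine the exact worst-case exponent for every analytic function. In particular, inversion replaces $\alpha$ by
$$\alpha-\max_{k\ge1}\,(k-1)\,\frac{2(\alpha-\beta)^k-\alpha^k}{\alpha^k-(\alpha-\beta)^k}.$$

**Keywords:** Approximation · Temporal convolutional networks · Tensor trains · Wiener's lemma

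## 1 Introduction

Jiang and Li [1], refining [2], study linear dilated convolutional networks (CNNs) with $K$ layers, $M$ channels and filter length $l$. Their error bounds have the form $Ag(M)+Bf(l^K)$. The first term reflects the tensor structure of the target and the second its memory, and for a single target the two terms are controlled separately.

Sequential relationships are often assembled from simpler ones, by series connection and by feedback. If the components satisfy such a bound, does the assembled target satisfy it too? For linear recurrent networks the bookkeeping is easy, since state dimensions add. For dilated CNNs channel counts multiply, so composing two approximants turns the rate $M^{-\alpha}$ into $M^{-\alpha/2}$.

We answer the question for $g(M)=M^{-\alpha}$ and $f(s)=s^{-\beta}$. The answer couples the two terms and depends only on the ratio $\alpha/\beta$. There are three results.

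**1.** A Jackson-type estimate for any analytic function of finitely many targets. It has no loss at all, not even a logarithm, when $\alpha\le(2+\sqrt2)\beta$.

**2.** A lower bound with the same exponent, for every ratio $\alpha/\beta$ and every analytic function of one variable.

**3.** A dichotomy: either all analytic functions preserve the class, or only affine ones do.

## 2 Mathematical formulation of cascade and feedback problems

**Targets and models.** As in [1], a scalar target is a map $H_t(x)=\sum_{s\ge0}\rho(s)x(t-s)$ with real $\rho\in\ell^2$. We identify it with its transfer function $F(z)=\sum_s\rho(s)z^s$. The error is measured by $\|F\|=\|\rho\|_{\ell^2}$, which is the root mean square output for white noise input. We write $\|F\|_\infty$ for the supremum on the closed unit disc $\overline{\mathbb D}$.

Fix $l\ge2$. The space $\mathcal H^{(M,K)}$ of linear CNNs with dilations $1,l,\dots,l^{K-1}$ consists of the filters supported on $[0,l^K)$ of the form
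$$\rho(a_0+a_1l+\dots+a_{K-1}l^{K-1})=W_0(a_0)W_1(a_1)\cdots W_{K-1}(a_{K-1}),\qquad 0\le a_k<l .$$
The first factor is a row vector, the last is a column vector, and the others are $M\times M$ matrices.

**Definition 1.** A target $F$ belongs to $\mathcal A=\mathcal A^{\alpha,\beta}$ if there are $A,B$ such that
$$\inf_{\hat F\in\mathcal H^{(M,K)}}\|F-\hat F\|^2\le AM^{-\alpha}+B\,l^{-\beta K}\qquad\text{for all }M,K\ge1 .$$

We assume $\beta>1$, which makes $\rho$ summable. This is the bound in the Jackson-type theorem of [1], so $\mathcal A$ contains the class defined there by the higher-order singular value decomposition (HOSVD).

*Remark.* We use the rate itself because the converse inequality $C_1^{(g)}\le A$ of [1, Theorem 2] does not hold in general. For $l=2$, the tensor $a^{\otimes K}+b^{\otimes K}$ with $a,b=(\sqrt3/2,\pm1/2)$ needs two channels and has squared norm in $[2,4]$, so $A=4/g(1)$ is admissible. It is its own HOSVD core, and its largest entry tends to zero. Hence $C_1^{(g)}$ is unbounded in $K$.

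**Interconnections.** A cascade of two targets has transfer function $F^1F^2$. The feedback loop $y=x-G*y$ has transfer function $1/(1+G)$. If $F$ has no zero in $\overline{\mathbb D}$, its stable causal inverse is $1/F$.

All of these have the form $\Phi(F^1,\dots,F^d)$, where $\Phi$ is *real holomorphic*: it is holomorphic on a conjugation-invariant open set and satisfies $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. The entries of the inverse of a matrix of targets are further examples. The *degree* of $\Phi$ is its total degree if it is a polynomial, and $\infty$ otherwise.

## 3 Approximation results

**Tensor structure.** The *unfolding* of $F$ at the cut $p$ is the matrix $(\rho(a+pb))_{0\le a<p,\;b\ge0}$. We use the following notation.

- $\operatorname{rk}_pF$ is the rank of this matrix.
- $\sigma_p(F;R)$ is its Frobenius distance to the matrices of rank at most $R$.
- The *width* of $F$ is $\max_k\operatorname{rk}_{l^k}F$.
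- $E_M(F)$ is the distance from $F$ to the real polynomials of width at most $M$.

The elements of $\mathcal H^{(M,K)}$ are tensor trains. By [3, Theorems 2.1 and 2.2], they are exactly the polynomials of degree less than $l^K$ and width at most $M$, and every real polynomial $P$ satisfies
$$\max_k\sigma_{l^k}(P;M)^2\le E_M(P)^2\le\sum_k\sigma_{l^k}(P;M)^2. \tag{1}$$
The first inequality clearly holds for all targets.

Truncation modulo $z^{l^K}$ does not increase width. Hence $F\in\mathcal A$ if and only if
$$E_M(F)^2\lesssim M^{-\alpha}\qquad\text{and}\qquad\sum_{s\ge N}\rho(s)^2\lesssim N^{-\beta}. \tag{2}$$
A polynomial of degree less than $N$ has width at most $\sqrt N+1$, so the memory condition alone gives $E_M^2\lesssim M^{-2\beta}$. We may therefore assume $\alpha\ge2\beta$, and we do so throughout.

### 3.1 Jackson-type and sharpness results

**Loss exponent.** Define
$$\tau=\frac\alpha\beta\ge2,\qquad r=1-\frac1\tau,\qquad\kappa_k=\frac{r^k}{1-r^k},\qquad\Gamma_n=\max_{1\le k\le n}(k-1)(\kappa_k-1).$$
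Since $\kappa_k$ decreases to zero, the maximum also exists for $n=\infty$. We have $\Gamma_1=0$. For $2\le n\le\infty$,
$$\Gamma_n=0\iff r^2\le\tfrac12\iff\tau\le2+\sqrt2 .$$

**Theorem 1 (Jackson-type).** *Let $F^1,\dots,F^d\in\mathcal A$ and $\mathbf F=(F^1,\dots,F^d)$. Let $\Phi$ be real holomorphic near $\mathbf F(\overline{\mathbb D})$, of degree $1\le n\le\infty$.*

*(a) If $\alpha\le(2+\sqrt2)\beta$, then $\Phi(\mathbf F)\in\mathcal A$.*

*(b) In general there is $C$ such that, for all $M\ge2$ and $K\ge1$,*
$$\inf_{\hat F\in\mathcal H^{(M,K)}}\|\Phi(\mathbf F)-\hat F\|^2\le C\,M^{-\alpha+\Gamma_n}(\log M)^C+C\,l^{-\beta K}.$$

*Sketch of proof.* Taylor's formula reduces the problem to products of boundedly many dyadic pieces of the targets. At a cut $p$, such a product becomes a pointwise product of kernels in the two frequency variables $z$ and $w=z^p$. It can be unexpectedly large only where these kernels are concentrated, and that part of frequency space can be removed at a small cost in rank. Pieces with shorter memory vary more slowly in $w$, so the removal is done on a hierarchy of scales. What remains has small nuclear norm. Optimizing over the sizes of the pieces gives $\Gamma_n$. The full proofs of both theorems are in the appendix. ∎

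**Theorem 2 (Sharpness).** *Let $\Phi$ be real holomorphic on a disc with real centre, of degree $1\le n\le\infty$. There is a real point $x_0$ of the disc with the following property. For every small $\varepsilon>0$ there are $F\in\mathcal A$ with $\|F-x_0\|_\infty\le\varepsilon$ and $c>0$ such that*
$$E_M(\Phi(F))^2\ge c\,M^{-\alpha+\Gamma_n}\qquad\text{for infinitely many }M .$$
*For $\Phi(\zeta)=1/\zeta$ and $\Phi(\zeta)=\zeta^n$ near $1$, one can take $x_0=1$.*

*Sketch of proof.* A train of $R$ echoes, with spacing slightly larger than $p$, has $R$ equal singular values at the cut $p$. It factors into $k$ trains with few echoes each. Giving each echo the shape of a moving average concentrates all factors near frequency zero, which amplifies their product. A mixed difference of $\Phi$ isolates this product. ∎

Say that $\Phi$ *operates* on $\mathcal A$ if $\Phi(F)\in\mathcal A$ for every $F\in\mathcal A$ such that $F(\overline{\mathbb D})$ lies in the domain of $\Phi$.

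**Corollary 1.** *The following are equivalent.*

1. *$\alpha\le(2+\sqrt2)\beta$.*
2. *$\mathcal A$ is closed under cascades.*
3. *$1/F\in\mathcal A$ whenever $F\in\mathcal A$ has no zero in $\overline{\mathbb D}$.*
4. *Every real holomorphic function operates on $\mathcal A$.*
5. *Some non-affine real holomorphic function on a disc with real centre operates on $\mathcal A$.*

*Proof.* Theorem 1(a) shows that 1 implies the others. Each of 2, 3 and 4 implies 5. If 1 fails, then $\Gamma_n\ge\Gamma_2>0$ for all $n\ge2$, and Theorem 2 rules out 5. ∎

For example, the class with $(\alpha,\beta)=(6,2)$ is closed under feedback. For $(\alpha,\beta)=(8,2)$ the worst-case exponent drops from $8$ to $54/7$, however small the loop gain.

At $\tau=10$ we have $\Gamma_2=62/19<916/271=\Gamma_\infty$, so feedback costs strictly more than a cascade of two targets. For large $\tau$, the expansion $\kappa_k=\tau/k-1/2+O(1/k+k/\tau)$ and the bound $\kappa_k\le\tau/k$ give $\Gamma_\infty=\tau-\sqrt{6\tau}+O(1)$.

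## 4 Related works

Connections between dilated CNNs and tensor decompositions appear in [1,2,4]. The format used here is the quantized tensor train (QTT) [3,5], whose approximation classes were studied by Ali and Nouy [6].

The closest earlier results concern QTT ranks of convolutions and inverses. Kazeev, Khoromskij and Tyrtyshnikov [7] bound the rank of a convolution by twice the product of the ranks, which gives the exponent $\alpha/2$ mentioned in the introduction. Ranks of inverses have been bounded for banded Toeplitz matrices [8], for banded circulants [9], and for structured matrices arising from differential operators [10]. QTT algorithms for inverting triangular Toeplitz matrices are given in [11], and [12] notes that small QTT ranks of a matrix carry no guarantee for its inverse. Theorems 1 and 2 assume no band structure, and they give the exact exponent for triangular Toeplitz operators whose symbol lies in $\mathcal A$.

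Theorem 1(a) is an analogue of the Wiener–Lévy theorem [13]. Almira and Luther [14] and Gröchenig and Klotz [15] prove inverse-closedness for approximation spaces whose complexity is additive under multiplication. This explains why the memory condition is preserved. It does not apply to width, which is multiplicative.

Several ingredients of the proofs are classical. They are the splitting of a product into low and high parts as in Bony's paraproduct [16], a Plancherel–Pólya sampling inequality, Stechkin's estimate for singular values, and the gliding hump. Removing the frequencies where singular vectors concentrate is modelled on the use of leverage scores in matrix approximation.

## 5 Conclusion

Under cascade and feedback, the channel rate of a linear temporal CNN is preserved exactly when the memory decays fast enough relative to it, and the critical ratio is $2+\sqrt2$. Above this ratio the exponent drops by $\Gamma_n$ in the worst case. We have not determined whether the logarithmic factor in Theorem 1(b) is needed above the threshold. The range $\beta\le1$, where targets need not be stable, is not treated.

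## A Appendix

Implied constants, and constants denoted $C$, may depend on $l,\alpha,\beta$, on $\Phi$ and the domain in use, on the number of factors in a product, and on the constants in the hypotheses. They never depend on the size parameters or on the cut. We use freely that $E_{M+M'}(F+F')\le E_M(F)+E_{M'}(F')$, and likewise for $\sigma_p$.

### A.1 Tensor structure of products

For $M\ge1$, an *$M$-piece* is a real polynomial $G$ with
$$\text{width}\lesssim M,\qquad\deg G\lesssim M^\tau,\qquad\|G\|^2\lesssim M^{-\alpha}.$$
By Cauchy–Schwarz,
$$\|G\|_\infty^2\lesssim M^{\tau-\alpha}=(M^\tau)^{1-\beta}. \tag{3}$$

**Lemma 1.** *$F\in\mathcal A$ if and only if $F=\sum_{j\ge0}G_j$, where $G_j$ is a $2^j$-piece with constants independent of $j$. The constants in each description control those in the other.*

*Proof.* If $F\in\mathcal A$, choose approximants with $2^j$ channels, receptive field $\asymp2^{j\tau}$ and squared error $\lesssim2^{-j\alpha}$, and take successive differences. Conversely, $\sum_{j\le J}G_j$ has width $\lesssim2^J$, degree $\lesssim2^{J\tau}$ and squared error $\lesssim2^{-J\alpha}$. This gives (2). ∎

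Fix a cut $p$. For a polynomial $P$ with coefficients $\rho$, let
$$\tilde P(z,w)=\sum_{0\le a<p,\;b\ge0}\rho(a+pb)z^aw^b .$$
The *rank* of a kernel in $L^2(\mathbb T^2)$ is the least number of products $v(z)u(w)$ that sum to it. Thus $\tilde P$ has rank $\operatorname{rk}_pP$. Complex kernels are allowed, since a real matrix has the same low-rank approximation errors over $\mathbb R$ and over $\mathbb C$.

**Lemma 2.** *Let $P_1,\dots,P_n,P,Q$ be real polynomials, let $F$ be a target, and let $R\ge1$.*

*(a) If $\mathcal K$ is a kernel of rank at most $R$, then*
$$\sigma_p(P_1\cdots P_n;nR)\le\sqrt n\,\|\tilde P_1\cdots\tilde P_n-\mathcal K\|_{L^2(\mathbb T^2)}.$$
*In particular $\operatorname{rk}_p(P_1\cdots P_n)\le n\prod_i\operatorname{rk}_pP_i$.*

*(b) If $\deg Q\lesssim p$, then $\operatorname{rk}_p(QP)\lesssim\operatorname{rk}_pP$ and $\sigma_p(QP;CR)\le\|Q\|_\infty\,\sigma_p(P;R)$.*

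*(c) If $\deg Q\lesssim R$ and $P$ has width $\lesssim R$, then $QP$ has width $\lesssim R$. Hence $E_{CR}(QF)\le\|Q\|_\infty E_R(F)$.*

*Proof.* (a) Project $\mathcal K$ orthogonally onto the closed span of the monomials $z^aw^b$ with $0\le a<np$ and $b\ge0$. This increases neither the rank nor the error. Now substitute $w=z^p$. Each coefficient of the result is a sum of at most $n$ old coefficients, so the error grows by a factor of at most $\sqrt n$. A product $v(z)u(z^p)$ with $\deg v<np$ has $\operatorname{rk}_p\le n$.

(b) Here $\operatorname{rk}_pQ\lesssim1$. Apply the rank bound in (a) to $Q$ times $P$, and to $Q$ times a best approximant of $P$.

(c) At cuts $p\le R$ the rank is at most $R$. At the other cuts use (b). ∎

### A.2 The estimate at one cut

**Proposition 1.** *Let $M_1\ge\dots\ge M_n\ge1$, let $G_i$ be an $M_i$-piece, and let $p\le M_n^\tau$ be a power of $l$. For $R\ge1$ put $R_i=\max\{1,\,R/(M_1\cdots M_{i-1})\}$. Then for every $h\in\{1,\dots,n\}$,*
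$$\sigma_p(G_1\cdots G_n;CR)^2\lesssim\frac1R\prod_{i=1}^nM_i^{1-\alpha}\prod_{i\ne h}\frac{M_i^\tau}{R\,R_i}. \tag{4}$$

*Proof.* We may assume that no $G_i$ is zero. Choose powers of two $q_1\ge\dots\ge q_n\ge1$ with $q_i\asymp M_i^\tau/p$ and $\deg G_i<pq_i$. The singular value decomposition gives
$$\tilde G_i(z,w)=v_i(z)\cdot u_i(w),\qquad\int_{\mathbb T}|v_i|^2=\int_{\mathbb T}|u_i|^2=\nu_i .$$
Here $v_i$ and $u_i$ are polynomials of degrees less than $p$ and $q_i$, with values in $\mathbb C^{d_i}$, and $d_i\lesssim M_i$. The number $\nu_i$ is the sum of the singular values, so
$$\nu_i^2\le d_i\|G_i\|^2\lesssim M_i^{1-\alpha}.$$
The product kernel is $V(z)\cdot U(w)$, where $V=v_1\otimes\dots\otimes v_n$ and $U=u_1\otimes\dots\otimes u_n$. Write $z=e^{2\pi ix}$ and $w=e^{2\pi iy}$, and regard all these functions as entire functions of $x$ or $y$.

We need two elementary facts.

*Sampling.* Divide $[0,1)$ into $q$ equal intervals $I$. Let $\Omega_I$ be the closed complex disc with the same centre as $I$ and radius $c/q$, where $c\ge1$ is fixed. If $u$ is a vector polynomial of degree less than $q$, then
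$$\sum_I\sup_{\Omega_I}|u|^2\lesssim q\int_0^1|u|^2. \tag{5}$$
Indeed, by the sub-mean value inequality each supremum is $\lesssim q^2$ times the area integral of $|u|^2$ over the doubled disc. The doubled discs have bounded overlap modulo $1$ and lie in the strip $|\operatorname{Im}|\le2c/q$. On each horizontal line in this strip, Parseval's identity bounds the integral of $|u|^2$ over a period by $e^{8\pi c}\int_0^1|u|^2$.

*Taylor remainders.* If a vector-valued holomorphic function has squared norm at most $B$ on a closed disc, then after removing its first $D\ge0$ Taylor terms its squared norm is at most $4^{1-D}B$ on the disc of half the radius. This follows from Cauchy's estimates. We combine it with
$$4^{-\lfloor B/T\rfloor}B\le\min(B,T)\qquad(B\ge0,\ T>0). \tag{6}$$

*Step 1: the variable $x$.* Use $p$ intervals and discs of radius $1/p$. Put
$$A_{i,I}=\sup_{\Omega_I}|v_i|^2,\qquad S_i=\frac{p\nu_i}R,\qquad D_I=\sum_i\lfloor A_{i,I}/S_i\rfloor .$$
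By (5), $\sum_ID_I\lesssim R$. On each $I$, let $V'$ be $V$ minus its first $D_I$ Taylor terms at the centre of $I$.

The coordinates of $V-V'$ lie in a space of piecewise polynomials of dimension $\sum_ID_I$. Hence $(V-V')\cdot U$ has rank $\lesssim R$. By (6), on $I$ we have $|V'|^2\le4\prod_i\min(A_{i,I},S_i)$. Bound the factors with $i\ne h$ by $S_i$, and apply (5) to the factor $h$. This gives
$$\int_0^1|V'|^2\lesssim\nu_h\prod_{i\ne h}S_i. \tag{7}$$

*Step 2: the variable $y$.* At level $i$ use $q_i$ intervals and discs of radius $4^i/q_i$. Each interval $I$ of level $i<n$ lies in an interval $I^+$ of level $i+1$. Moreover $\Omega_I$ lies in the disc concentric with $\Omega_{I^+}$ of half its radius, because
$$\frac1{2q_{i+1}}+\frac{4^i}{q_i}\le\frac{2\cdot4^i}{q_{i+1}} .$$
Let $B_{i,I}=\sup_{\Omega_I}|u_i|^2$. By (5), $\sum_IB_{i,I}\le C_0q_i\nu_i$ for a constant $C_0$. Put
$$T_i=\frac{2C_0q_i\nu_i}{R_i},\qquad D_{i,I}=\lfloor B_{i,I}/T_i\rfloor .$$
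The integer $\sum_ID_{i,I}$ is at most $R_i/2$, so it vanishes when $R_i=1$. In all cases, therefore,
$$d_1\cdots d_{i-1}\sum_ID_{i,I}\lesssim R. \tag{8}$$

Set $U_{n+1}=1$. For $i=n,\dots,1$, define $U_i$ on each interval $I$ of level $i$ as $u_i\otimes U_{i+1}$ minus its first $D_{i,I}$ Taylor terms at the centre of $I$. On each such interval $U_i$ is the restriction of an entire function, so the recursion is well defined. By downward induction, using (6) and the nesting of the discs, this entire function satisfies
$$|U_i|^2\le4^{n-i+1}\prod_{j\ge i}\min(B_{j,I_j},T_j)$$
on the disc of half the radius of $\Omega_I$. Here $I_j$ is the interval of level $j$ containing $I$. As in Step 1, it follows that
$$\int_0^1|U_1|^2\lesssim\nu_h\prod_{i\ne h}T_i. \tag{9}$$

We also have the telescoping identity
$$U-U_1=\sum_{i=1}^nu_1\otimes\dots\otimes u_{i-1}\otimes(u_i\otimes U_{i+1}-U_i).$$
The coordinates of the $i$-th summand lie in a space whose dimension is at most the left side of (8). Hence $V'\cdot(U-U_1)$ has rank $\lesssim R$.

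*Step 3: the remainder.* Up to a kernel of rank $\lesssim R$, we are left with $V'\cdot U_1$. By Cauchy–Schwarz, (7) and (9), its singular values $s_1\ge s_2\ge\cdots$ satisfy
$$\Big(\sum_js_j\Big)^2\le\int_0^1|V'|^2\int_0^1|U_1|^2\lesssim\prod_i\nu_i^2\prod_{i\ne h}\frac{pq_i}{RR_i}.$$
Finally $\sum_{j>R}s_j^2\le R^{-1}(\sum_js_j)^2$. Lemma 2(a) now gives (4). ∎

**Lemma 3.** *In Proposition 1, suppose also that $M_1\le R<M_1\cdots M_n$. Then for some $h$ the right side of (4) is at most $R^{-\alpha+\Gamma_n}$.*

*Proof.* Write $M_i=R^{m_i}$, so that $0\le m_i\le1$. Put
$$c_i=1-\sum_{j<i}m_j,\qquad c_i^+=\max(c_i,0),\qquad x_i=\tau m_i-c_i^+,\qquad\kappa=\max_ix_i .$$
Choose $h$ with $x_h=\kappa$. The right side of (4) is then $R^{-\alpha+\xi}$, where
$$\xi=(\alpha-1)c_{n+1}+\sum_{i=1}^n(x_i-1)-(\kappa-1).$$
Since $c_{n+1}<0$ and $\alpha>\tau$, replacing $\alpha$ by $\tau$ gives
$$\xi\le\tau-\kappa+\sum_{i=1}^n(m_i-c_i^+-1). \tag{10}$$
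Each summand is at most $0$, and is also at most $-(1+c_{i+1})$.

Let $\bar c_i=r^{i-1}(1+\kappa)-\kappa$. Then $\bar c_1=1=c_1$ and $\bar c_{i+1}=r\bar c_i-\kappa/\tau$. If $c_i\ge\bar c_i\ge0$, then
$$c_{i+1}=rc_i-x_i/\tau\ge\bar c_{i+1}.$$
As $c_{n+1}<0$, there is a least $k\le n$ with $\bar c_{k+1}<0$, and $c_i\ge\bar c_i$ for $i\le k+1$. The choice of $k$ means that $\kappa_k<\kappa\le\kappa_{k-1}$, with $\kappa_0=\infty$.

Keeping only the first $k$ summands in (10), we obtain
$$\xi\le\psi_k(\kappa):=\tau-\kappa-\sum_{i=1}^k(1+\bar c_{i+1})=\tau-k+(k-1)\kappa-(\tau-1)(1-r^k)(1+\kappa).$$
The function $\psi_k$ is affine, and $\psi_k(\kappa_k)=(k-1)(\kappa_k-1)\le\Gamma_n$.

If $k=1$, then $\psi_1$ is decreasing and we are done. If $k\ge2$, consider the other endpoint $\kappa=\kappa_{k-1}$. There $\bar c_k=0$, so $\bar c_{k+1}=-\kappa_{k-1}/\tau\ge-1$, because $\kappa_{k-1}\le\kappa_1=\tau-1$. Hence $\psi_k(\kappa_{k-1})\le\psi_{k-1}(\kappa_{k-1})\le\Gamma_n$. The bound holds at both endpoints, and so on the whole interval. ∎

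### A.3 Cascades

**Proposition 2.** *Let $F^1,\dots,F^n\in\mathcal A$ and $\Pi=F^1\cdots F^n$. Then $\Pi$ satisfies the memory condition in (2), and*
$$E_M(\Pi)^2\lesssim M^{-\alpha+\Gamma_n}(\log M)^C\qquad(M\ge2).$$
*If $\tau\le2+\sqrt2$, then $\Pi\in\mathcal A$, with constants depending only on those of the factors.*

*Proof.* Let $R=2^J$ with $J\ge1$. Let $F^i_J$ be the sum of the pieces of $F^i$ of size at most $R$, and let $\Pi_J=\prod_iF^i_J$. By (3), all these factors are uniformly bounded on $\overline{\mathbb D}$. Hence
$$\|\Pi-\Pi_J\|^2\lesssim R^{-\alpha}=(R^\tau)^{-\beta},\qquad\deg\Pi_J\lesssim R^\tau .$$
This proves the memory condition. It remains to approximate $\Pi_J$.

*General $\tau$.* Expand $\Pi_J$ into $(J+1)^n$ products $P$ of pieces. Fix one such product and a cut $p=l^k$. By (3) and Lemma 2(b), we may remove the factors with $M_i^\tau<p$. If the remaining sizes have product at most $R$, the rank is $\lesssim R$ by Lemma 2(a). Otherwise Proposition 1 and Lemma 3 apply. In both cases
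$$\sigma_p(P;CR)^2\lesssim R^{-\alpha+\Gamma_n}.$$
Only $O(J)$ cuts have rank greater than one, so (1) gives $E_{CR}(P)^2\lesssim JR^{-\alpha+\Gamma_n}$. Summing over $P$, we get
$$E_{CRJ^n}(\Pi)^2\lesssim J^{2n+1}R^{-\alpha+\Gamma_n},$$
which is the asserted estimate.

*The case $\tau\le2+\sqrt2$.* By induction it suffices to treat $n=2$. Write $F^i_J=L^i+H^i$, where $L^i$ collects the pieces of size at most $R^{1/\tau}$. Then
$$\Pi_J=L^1F^2_J+H^1L^2+H^1H^2 .$$
The first two terms have width $\lesssim R$ by Lemma 2(c). The third is a sum of products $P=G_1G_2$ with dyadic sizes $R\ge M_1\ge M_2>R^{1/\tau}$. Each pair of sizes occurs at most twice.

Write $M_i=R^{m_i}$ and $m=(m_1,m_2)$, and define
$$\omega(m)=\min(\tau m_1,\ m_1+\tau m_2)-2-(\alpha-1)(m_1+m_2-1).$$
Suppose $M_1\le R'$ and $p\le M_2^\tau$. Proposition 1, with $R'$ in place of $R$ and the better choice of $h$, gives
$$\sigma_p(P;CR')^2\lesssim(R/R')^3R^{-\alpha+\omega(m)}. \tag{11}$$

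Let $\Delta$ be the triangle with vertices $(1,0)$, $(\frac12,\frac12)$ and $(1,1)$. The line $m_2=rm_1$ meets its boundary at $(1,r)$ and at $m^*=(\tau,\tau-1)/(2\tau-1)$. It divides $\Delta$ into two convex polygons, on each of which $\omega$ is affine. The values at their vertices are
$$\omega(1,0)=-1,\qquad\omega(\tfrac12,\tfrac12)=\tfrac\tau2-2,\qquad\omega(1,1)=\tau-\alpha-1,\qquad\omega(1,r)\le-\tfrac1\tau,$$
$$\omega(m^*)=\frac{\tau^2}{2\tau-1}-2 .$$
The first four are negative. The last is nonpositive because $2\le\tau\le2+\sqrt2$. By convexity on each polygon, there is $\epsilon>0$ such that
$$\omega(m)\le-2\epsilon|m-m^*|\qquad\text{on }\Delta. \tag{12}$$

For a given product $P$, put $t=|m-m^*|\le\sqrt2$ and $R'=R^{1-\eta t}$, where $\eta>0$ is a small constant depending only on $\alpha$ and $\beta$. We claim that
$$E_{CR'}(P)^2\lesssim(1+tJ)\,R^{-\alpha-\eta t}. \tag{13}$$
There are three cases.

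- If $M_1M_2\le R'$, then $P$ has width $\lesssim R'$.

- If $M_1>R'$, approximate $P$ by zero. By (3), $\|P\|^2\le\|G_1\|^2\|G_2\|_\infty^2\lesssim R'^{-\alpha}R^{1-\beta}$. This is at most $R^{-\alpha-\eta t}$ once $\sqrt2(\alpha+1)\eta\le\beta-1$.

- If $M_1\le R'<M_1M_2$, then increasing $m_1$ by at most $\eta t$ moves $m$ into $\Delta$. Since $\omega$ is Lipschitz, (12) gives $\omega(m)\le-\epsilon t$ for small $\eta$. If also $4\eta\le\epsilon$, the right side of (11) is at most $R^{-\alpha-\eta t}$.

  The rank of $P$ is already $\lesssim R'$ when $p>M_2^\tau$, by Lemma 2(b). The same holds when $p\le R'$ or $p\ge M_1^\tau/R'$, by the size of the unfolding. Since $\tau m_1^*\le2$, we have $M_1^\tau/R'^2\le R^{(\tau+2\eta)t}$. So only $O(1+tJ)$ cuts remain, and (1) gives (13).

Now $tJ$ is the distance from the lattice point $(\log_2M_1,\log_2M_2)$ to $Jm^*$. Summing over all products, we therefore have
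$$\sum R'=R\sum2^{-\eta tJ}\lesssim R,\qquad\sum(1+tJ)^{1/2}\,2^{-\eta tJ/2}\lesssim1 .$$
Adding the approximants from (13) gives $E_{CR}(H^1H^2)\lesssim R^{-\alpha/2}$. Hence $E_{CR}(\Pi)^2\lesssim R^{-\alpha}$. ∎

### A.4 Proofs of the main theorems

**Proof of Theorem 1.** Let $M$ be large. Write $\mathbf F=\mathbf L+\mathbf H$, where $\mathbf L$ collects the pieces whose size $2^j$ satisfies $2^{j\tau}\le\sqrt M$. Then $\mathbf L$ is uniformly bounded and $\deg\mathbf L\lesssim\sqrt M$. By (3), $\|\mathbf H\|_\infty^2\lesssim M^{(1-\beta)/2}$. By Lemma 1, the components of $\mathbf H$ lie in $\mathcal A$ with constants independent of $M$.

Fix an integer $n_0$ with $n_0(\beta-1)/2\ge\alpha$. Taylor's formula gives, uniformly on $\overline{\mathbb D}$,
$$\Phi(\mathbf F)=\sum_{|\nu|<n_0}\frac{\partial^\nu\Phi(\mathbf L)}{\nu!}\,\mathbf H^\nu+O(M^{-\alpha/2}).$$
The terms with $|\nu|>n$ vanish.

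By Bernstein's inequality, $|\mathbf L'(z)|\lesssim\sqrt M$ for $|z|\le1+M^{-1/2}$. For a small fixed $c>0$, the polynomial $\mathbf L$ therefore maps the disc $|z|\le1+cM^{-1/2}$ into a fixed compact subset of the domain of $\Phi$. So $\partial^\nu\Phi(\mathbf L)/\nu!$ is holomorphic and uniformly bounded on this disc. Its Taylor polynomial $Q_\nu$ of degree $M$ approximates it on $\overline{\mathbb D}$ with error $O(\sqrt M e^{-c\sqrt M/2})$. Consequently
$$\Phi(\mathbf F)=\sum_{|\nu|<n_0,\ |\nu|\le n}Q_\nu\mathbf H^\nu+O(M^{-\alpha/2}),\qquad\|Q_\nu\|_\infty\lesssim1 .$$

Lemma 2(c) now yields
$$E_{CM}(\Phi(\mathbf F))\lesssim M^{-\alpha/2}+\sum_\nu E_M(\mathbf H^\nu).$$
Proposition 2 bounds the right side as required in (a) and in (b).

For the memory, note that $\deg Q_\nu\le M$. The coefficients of $Q_\nu\mathbf H^\nu$ beyond $2M$ therefore depend only on those of $\mathbf H^\nu$ beyond $M$. By Proposition 2, their squares sum to $O(M^{-\beta})$. As $\alpha\ge\beta$, the target $\Phi(\mathbf F)$ satisfies the memory condition in (2). Truncating the approximants modulo $z^{l^K}$ completes the proof. ∎

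**Proof of Theorem 2.** Choose a finite $k\le n$ with $(k-1)(\kappa_k-1)=\Gamma_n$. Then $\kappa_k\ge1$, since $\Gamma_n\ge0$ and $\kappa_1=\tau-1\ge1$. Choose a real $x_0$ with $\gamma=\Phi^{(k)}(x_0)\ne0$. Take $\varepsilon$ so small that $|\Phi^{(k)}(\zeta)-\gamma|\le|\gamma|/4$ for $|\zeta-x_0|\le\varepsilon$.

*Step 1: the pieces.* Put $c_i=r^{i-1}(1+\kappa_k)-\kappa_k$, so that $c_1=1$ and $c_{k+1}=0$. For $1\le i\le k$ put
$$m_i=c_i-c_{i+1}=(c_i+\kappa_k)/\tau>0 .$$
For a large parameter $X$, define
$$M_i=\lceil X^{m_i}\rceil,\qquad N_i=M_i\cdots M_k\asymp X^{c_i},\qquad N_{k+1}=1,\qquad R=N_1,\qquad\Lambda=\lceil X^{\kappa_k-1}\rceil .$$
Let $p$ be the least power of $l$ with $p\ge k\Lambda R$, and let $T=p+k\Lambda\asymp X^{\kappa_k}$. Set
$$\phi(z)=\Lambda^{-1/2}\sum_{0\le a<\Lambda}z^a,\qquad G_i(z)=M_i^{-(\alpha+1)/2}\,\phi(z)\sum_{0\le j<M_i}z^{jN_{i+1}T}.$$
Then $\|G_i\|^2=M_i^{-\alpha}$ and $\deg G_i<N_iT\asymp X^{c_i+\kappa_k}\asymp M_i^\tau$.

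Every unfolding of the indicator of an interval has rank at most $3$, since all but two of its columns are constant. So $G_i$ has width at most $3M_i$. Thus $G_i$ is an $M_i$-piece, with constants independent of $X$.

*Step 2: their product.* By uniqueness of mixed-radix expansions,
$$P:=G_1\cdots G_k=R^{-(\alpha+1)/2}\,\phi^k\sum_{0\le j<R}z^{jT}.$$
For $j<R$, column $j$ of the unfolding of $P$ at $p$ is the coefficient vector of $R^{-(\alpha+1)/2}z^{jk\Lambda}\phi^k$. The other columns vanish. The nonzero columns have disjoint supports and equal norms, so
$$\sigma_p(P;R/2)\ge\|P\|/\sqrt2 .$$
The polynomial $\phi^k$ has at most $k\Lambda$ coefficients, and they sum to $\Lambda^{k/2}$. Hence
$$\|P\|^2=R^{-\alpha}\|\phi^k\|^2\ge R^{-\alpha}\Lambda^{k-1}/k\gtrsim R^{-\alpha+\Gamma_n}.$$

*Step 3: isolating the product.* Let $F_0$ be any real polynomial with $\|F_0-x_0\|_\infty<\varepsilon$. By (3), for large $X$ we have $\|F_0-x_0\|_\infty+\sum_i\|G_i\|_\infty<\varepsilon$. Write $G_S=\sum_{i\in S}G_i$. Then
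$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\Phi(F_0+G_S)=P\int_{[0,1]^k}\Phi^{(k)}\Big(F_0+\sum_i\theta_iG_i\Big)\,d\theta .$$
The right side is within $|\gamma|\|P\|/4$ of $\gamma P$ in norm. So its value of $\sigma_p(\,\cdot\,;R/2)$ is at least $|\gamma|\|P\|/4$. There are $2^k$ terms on the left. With $M=\lfloor R/2^{k+1}\rfloor$, some $S$ therefore satisfies
$$E_M(\Phi(F_0+G_S))\ge2^{-k-2}|\gamma|\,\|P\|\ge c_0M^{-(\alpha-\Gamma_n)/2}, \tag{14}$$
where $c_0>0$ is independent of $X$ and $F_0$.

*Step 4: a single target.* Start from the constant $x_0$ and apply Step 3 repeatedly, along a sequence $X_1<X_2<\cdots$, each time adding the selected $G_S$. All the sizes $M_i$ tend to infinity with $X$. We can therefore choose the sequence so that pieces from different stages have sizes in different dyadic ranges. We can also make the total norm of all later additions as small as we wish at each stage.

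The limit $F$ satisfies $\|F-x_0\|_\infty\le\varepsilon$. Each dyadic range contains at most $k$ pieces, so $F\in\mathcal A$ by Lemma 1. The function $\Phi$ is Lipschitz on $|\zeta-x_0|\le\varepsilon$, and $E_M$ is $1$-Lipschitz. For sufficiently rapid growth of the sequence, each inequality (14) therefore persists for $\Phi(F)$ with $c_0/2$ in place of $c_0$. ∎
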